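# An Additive Approximation Scheme for Knapsack Cover Subject to a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Knapsack Cover problem with a matroid constraint, items have nonnegative costs and sizes, and the goal is a cheapest independent set whose size meets a demand. Known algorithms return a feasible set of cost $\mathrm{OPT}+c_{\max}$ or $(1+\epsilon)\mathrm{OPT}$, where $c_{\max}$ is the largest item cost in an optimal solution. We strengthen both guarantees to $\mathrm{OPT}+\epsilon\,c_{\max}$. The algorithm is deterministic, meets the demand exactly, and applies to any matroid given by an independence oracle. Its running time is $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the input length. In the oracle model, exponential dependence on $1/\epsilon$ is necessary for this guarantee.

**Keywords and phrases** Approximation Algorithms, Additive Error, Matroid Constraints, Knapsack problems

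## 1 Introduction

An instance of KCM consists of a universe $U$ of $n$ items, rational costs $c(e)\ge0$ and sizes $s(e)\ge0$, a demand $D$, and a matroid $\mathcal M$ on $U$. A set is *feasible* if it is independent and has total size at least $D$. The task is to find a feasible set of minimum cost.

Chakaravarthy, Roy Choudhury, Natarajan and Roy [3] introduced the problem. They rounded its LP to a solution of cost at most $\mathrm{OPT}+c_{\max}$, where $c_{\max}$ is the cost of the costliest item of an optimal solution. From this they derived a $(1+\epsilon)$-approximation in time $n^{O(1/\epsilon)}$. Doron-Arad, Shachnai and Shmerler [6] recently reduced the time to $(1/\epsilon)^{O(1/\epsilon)}n^{O(1)}$. There is no FPTAS in the oracle model [5].

These schemes help only when the optimum has few significant items. Suppose that it consists of a thousand items of similar cost. An error of one percent is then worth ten items, which is worse than what LP rounding already gives. To push the error below the cost of one item, a multiplicative scheme may need $\epsilon$ of order $1/n$, and its time bound becomes exponential.

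We show that the error can be made an arbitrarily small fraction of a single item.

▶ **Theorem 1.** *There is a deterministic algorithm that, given $\epsilon\in(0,1]$ and a feasible* KCM *instance $I$ with an independence oracle, outputs a feasible set of cost at most $\mathrm{OPT}+\epsilon\,c_{\max}$ in time $2^{(1/\epsilon)^{O(1)}}|I|^{O(1)}$.*

Since $c_{\max}\le\mathrm{OPT}$, this implies an efficient PTAS, and the error can be smaller than $\epsilon\,\mathrm{OPT}$ by a factor of order $n$. The improvement lies in the guarantee. Our dependence on $\epsilon$ is worse than that of [6], and the constants in both exponents are large.

## 2 Our Contribution & Techniques

We work with the version of the problem in which the solution must be a basis, and call it KCB. Here costs and sizes may have either sign.

▶ **Theorem 2.** *For a feasible* KCB *instance $I$ with an independence oracle, let $\Delta=\max_e c(e)-\min_e c(e)$. For every $\epsilon\in(0,1]$, a feasible basis of cost at most $\mathrm{OPT}+\epsilon\Delta$ can be found deterministically in time $2^{(1/\epsilon)^{O(1)}}|I|^{O(1)}$.*

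Two natural approaches fall short. Rounding costs to multiples of $\delta\Delta$ introduces an error for every item on which two solutions differ, and there may be $n$ such items. Alternatively, one can guess how many items come from each cost class of width $\delta\Delta$, as in [6, 8]. The final rounding may then lose $\delta\Delta$ in each of the $1/\delta$ classes, which adds up to $\Delta$ again.

We instead shrink the range of the costs in stages. For integer costs in $[0,P]$, we compute a short list of sets, one of which differs from an almost optimal solution in far fewer than $P$ items. Rounding the costs relative to that set is harmless, and it reduces $P$ by a polynomial factor. The list is obtained in three steps.

- Either cheap exchanges can produce almost any desired cost, and we are done, or the cheap exchanges mostly change the cost by near-multiples of a common period.
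- In the second case we group the items into *sectors* by their cost modulo the period. The greedy choice in a sector turns out to depend very little on what is chosen elsewhere.
- We analyse a solution that maximizes size minus a convex penalty on cost. The penalty is built from the slopes of possible exchanges, and it forces this solution to be almost greedy in most sectors.

## 3 Other Results

Negating costs or sizes in Theorem 2 covers maximization and budget constraints. For example, for the constrained minimum spanning tree problem we get a tree that respects the budget and costs at most $\mathrm{OPT}+\epsilon\Delta$.

We also show that the exponential dependence on $1/\epsilon$ cannot be removed. This is a short consequence of a construction of Doron-Arad, Kulik and Shachnai [5].

▶ **Theorem 3.** *No oracle algorithm achieves the guarantee of Theorem 1 with $2^{o(1/\epsilon)}|I|^{O(1)}$ queries, even if it is randomized and need only succeed with probability $1/2$.*

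## 4 Related Work

For the constrained spanning tree problem, Ravi and Goemans [10] obtained an additive error of one edge by Lagrangian relaxation. Hassin and Levin [8] gave an efficient PTAS by fixing the number of edges in each cost class. The scheme of [6] extends their method to every variant of matroid optimization with one linear constraint. The budgeted independent set variant was treated earlier in [4].

Additive approximation schemes were introduced by Buchem, Rohwedder, Vredeveld and Wiese [2] for load balancing. We are not aware of an earlier one for a general matroid with a linear constraint.

Eisenbrand, Rohwedder and Węgrzycki [7] proved proximity theorems for bases with prescribed small integer weights; see [9] for group labels. We borrow their idea of averaging exchanges between items of equal weight and then using the integrality of matroid intersection. Section 6 adapts that argument to an objective function, and we use it only as a tool. We also use the count of fractional variables from [3], and shifted hierarchical grids in the manner of Arora [1].

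### 4.1 Organization

Section 5 collects facts about greedy bases. Section 6 solves KCB exactly for small integer costs. Section 7 builds on this case to prove Theorems 1 and 2. Theorem 3 is proved in Section 8, and Section 9 lists open problems.

## 5 Preliminaries

**Sets:** We write $\chi(B)$ for the characteristic vector of $B$, $\triangle$ for symmetric difference, and $\|\alpha\|$ for the distance from $\alpha$ to the nearest integer. Functions on $U$ extend linearly to sets and vectors.

**Minors:** A *swap* passes from a basis $B$ to a basis $B-e+f$. For $X\subseteq U$, let $\mathcal M[B,X]$ be the matroid whose bases are the bases of $\mathcal M$ that agree with $B$ outside $X$.

**Greedy bases:** A total order $\succ$ determines a greedy basis, with higher items considered first. We use the following standard facts [11].

- **(F1)** A basis that is not of maximum weight has an improving swap. If the maximum-weight basis is unique, it can be reached by improving swaps that each bring in one of its items. The maximum-weight bases form a matroid, which is a direct sum over the level sets of the weight.
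- **(F2)** Transposing two consecutive items of the order changes the greedy basis by at most the swap of these two items. Fixing whether one item is in the basis changes the greedy basis by at most one swap. Hence, if $B$ and $B'$ differ by a swap, the greedy bases of $\mathcal M[B,X]$ and $\mathcal M[B',X]$ differ by at most four swaps.
- **(F3)** The *regret* $\mathrm{reg}_v(B)=\max_{B'}v(B')-v(B)$ is convex in $v$. With $r$ the rank function and $U_\xi=\{e:v(e)\ge\xi\}$, it equals $\int\big(r(U_\xi)-|B\cap U_\xi|\big)\,d\xi$.
- **(F4)** Suppose a point of the base polytope has an integer sum on each class of a partition of $U$. Then it is a convex combination of bases with those class counts. A maximum-weight basis with given counts can be found in polynomial time.

**Blocks:** A *block* of a basis $B$ is a pair $(I,J)$ with $I\subseteq B$ and $J\subseteq U\setminus B$. Its *minor* is $\mathcal M[B,I\cup J]$. Let $m(I,J;\succ)$ be the number of items of $J$ in the greedy basis of this minor. We write $m(I,J;v)$ for the order by decreasing $v$.

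▶ **Lemma 4.**

*(a) For a fixed order, $m(I,J)$ is monotone and subadditive in each argument.*

*(b) Let $\succ,\succ_1,\dots,\succ_k$ agree on $I$ and agree on $J$. Suppose that for $e\in I$ and $f\in J$, $f\succ e$ implies $f\succ_i e$ for some $i$. Then $m(I,J;\succ)\le\sum_i m(I,J;\succ_i)$.*

*(c) If $B$ is partitioned into sets $I_i$ and $U\setminus B$ into sets $J_j$, then $\mathrm{reg}_v(B)$ is at most the sum of its regrets in the minors of the blocks $(I_i,J_j)$.*

*(d) The regrets of $B$ for $\max(v,v')$ and for $\min(v,v')$ are each at most $\mathrm{reg}_v(B)+\mathrm{reg}_{v'}(B)$.*

**Proof.** For $a\in I\cup J$, let $S_a=(B\setminus I)\cup\{b\in I\cup J:b\succ a\}$. The greedy algorithm picks $a\in J$ iff $S_a$ does not span $a$. It drops $a\in I$ iff $S_a$ spans $a$. The number $m$ counts both the picked items and the dropped items.

The set $S_a$ grows with $J$ and shrinks as $I$ grows. So a picked item stays picked when $I$ grows or $J$ shrinks, and a dropped item stays dropped when $J$ grows or $I$ shrinks. This proves (a).

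For (b), the items of $I$ below a given $f$ form a final segment of $I$. The segment for $\succ$ is contained in the segment for some $\succ_i$. So if $f$ is picked under $\succ$, it is picked under $\succ_i$.

The integrand in (F3) equals $m(B\setminus U_\xi,U_\xi\setminus B)$ for an order that puts $U\setminus B$ first, so (a) gives (c). Part (d) follows from (F3), since $r(S)-|B\cap S|$ is nonnegative and submodular. ◀

**Generic sizes:** Our subroutines see integer costs in $[0,P]$ with $2\le P\le P_0$. Scale the sizes and $D$ to integers, and add $(4P_0^3)^{-i}$ to the size of the $i$-th item. Feasibility is unchanged, and the following holds.

- **(G)** No nontrivial integer combination of the sizes with coefficients of absolute value at most $P_0^3$ is zero.

In particular, distinct sets have distinct sizes.

## 6 KCB with Small Integer Costs

Let the costs be integers in $[0,P]$. Follow the greedy basis for $s-\mu c$ as $\mu$ decreases from $+\infty$ to $0$. By (G) and (F2), it changes by single swaps. Each swap raises the size, and raises the cost by an amount between $1$ and $P$.

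If the last basis is infeasible, so is the instance. If the first is feasible, it is optimal. Otherwise, let $B_0$ be the last infeasible basis and let $\lambda>0$ be the value at which it is replaced. Then for every basis $B$,
$$s(B)-s(B_0)\le\lambda\big(c(B)-c(B_0)\big),\qquad c(B_0)<\mathrm{OPT}\le c(B_0)+P.\tag{1}$$

For $\Lambda>\lambda$, let $B^\Lambda$ maximize $s(B)-\Lambda\max(c(B)-\mathrm{OPT},0)$, with ties broken towards larger size. The maximum is at least $D$. So $B^\Lambda$ is feasible, and (1) gives
$$c(B^\Lambda)\le\mathrm{OPT}+\frac{\lambda P}{\Lambda-\lambda}.\tag{2}$$

The next lemma is stated with two-dimensional labels, because Section 7 needs it in that form.

▶ **Lemma 5.** *Let $U$ be partitioned into parts, and let each item have an integer label $\ell=(q,p)$ with $|q|,|p|\le w$, where $w\ge2$. Suppose that for some number $g$, the function $c-gq-p$ is constant on each part. For $z=(\mu,\nu)$, put $s_z=s-\mu p-\nu q$.*

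*Then there is $z$ with $0<\mu<\Lambda$ such that $s_z$ has no ties within a part, and every part $G$ satisfies $m(G\cap B^\Lambda,G\setminus B^\Lambda;s_z)\le w^{O(1)}$.*

**Proof.** Let $M=24w^2$. Consider the blocks $a=(I,J)$ of $B^\Lambda$ where $I$ and $J$ are the items with two given labels in one part. A swap in $a$ changes the label sum by a fixed vector $(q_a,p_a)$.

If the minor of $a$ has a basis containing exactly $M$ items of $J$, take one of largest size, say $B_a$. Put $y_a=\chi(B_a)-\chi(B^\Lambda)$ and $\gamma_a=s(y_a)/M$. We claim that the system
$$\mu p_a+\nu q_a>\gamma_a\ \text{ for all such }a,\qquad 0<\mu<\Lambda$$
has a solution.

Suppose not. By Farkas' lemma for strict inequalities [12], there are multipliers $n_a\ge0$, not all zero, with
$$\sum n_aq_a=0,\qquad\sum n_a\gamma_a\ge\Lambda\max(\delta,0),\qquad\text{where }\delta=\sum n_ap_a.$$
Take an extreme certificate. It has at most three nonzero multipliers, and by Cramer's rule they can be taken to be integers at most $8w^2$.

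The point $\chi(B^\Lambda)+\sum(n_a/M)y_a$ therefore lies in the base polytope, and it differs from $\chi(B^\Lambda)$. It has an integer sum on each label class of each part. By (F4), it is an average of bases of cost $c(B^\Lambda)+\delta$. One of them, other than $B^\Lambda$, has size at least $s(B^\Lambda)+\Lambda\max(\delta,0)$. This contradicts the choice of $B^\Lambda$.

The solution set is open, so it contains a point $z$ without ties. If some block had $m(a;s_z)\ge M$, then (F1) would give a basis of its minor with exactly $M$ items of $J$ and larger $s_z$-weight than $B^\Lambda$. The system excludes this. Lemma 4(a) now gives the bound $(2w+1)^4M$. ◀

▶ **Theorem 6.** *For integer costs in $[0,P]$ and $\Lambda\ge2\lambda$, we have $|B^\Lambda\triangle B_0|\le P^{O(1)}$. Such instances of* KCB *can be solved exactly in time $P^{O(P)}|I|^{O(1)}$.*

**Proof.** Apply Lemma 5 with one part, $q=0$ and $p=c$. It shows that $B^\Lambda$ is within $P^{O(1)}$ swaps of the greedy basis for some $s-\mu c$. By (1) and (2), the cost of this greedy basis is within $P^{O(1)}$ of $c(B_0)$. Each swap along the sweep raises the cost by at least $1$, so this basis is within $P^{O(1)}$ swaps of $B_0$.

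For $\Lambda>(P+1)\lambda$, the basis $B^\Lambda$ is optimal by (2). There are $P^{O(P)}$ possibilities for how many of its items have each cost. For each possibility we find a basis of largest size by (F4), and we output the cheapest feasible one. ◀

## 7 KCM with Arbitrary Costs

Fix a large absolute constant $C$, and then a large constant $R_0\ge2^C$. For $P$ a power of two, let $R$ be the largest power of two with $R^C\le P$. When $R\ge R_0$, we have $P\le R^{C+1}$.

▶ **Theorem 7.** *Let a feasible* KCB *instance have generic sizes and integer costs in $[0,P]$, with $R\ge R_0$. In time polynomial in $|I|$ and $P$, we can find one of the following:*

1. *a feasible basis of cost at most $\mathrm{OPT}+P/R$; or*
2. *a list of $P^{O(1)}$ sets such that some feasible basis $\hat B$ of cost at most $\mathrm{OPT}+P/R$ has $|\hat B\triangle Z|\le P/R^2$ for some $Z$ on the list.*

We first derive the main theorems from it.

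> **Solve**$(c,P)$
> **if** $R<\max(R_0,16/\epsilon)$ **then return** an optimum (Theorem 6)
> Run the algorithm of Theorem 7; **if** it finds a basis **then return** it
> **for** each $Z$ on the list **do**
> &emsp; $c'(e)\leftarrow\lfloor c(e)/R\rfloor$ for $e\in Z$, and $c'(e)\leftarrow\lceil c(e)/R\rceil$ for $e\notin Z$
> &emsp; $B_Z\leftarrow$ **Solve**$(c',P/R)$
> **return** the basis $B_Z$ of least cost $c$

**Figure 1** The recursive algorithm.

**Proof (of Theorem 2).** Assume $\Delta>0$, since otherwise a basis of largest size is optimal. Let $P_0$ be the least power of two that is at least $2n/\epsilon$. Replace $c$ by $\lceil P_0(c-\min c)/\Delta\rceil$, which loses at most $\epsilon\Delta/2$. Make the sizes generic and run Figure 1.

For every set $B$, the rounded costs satisfy
$$c(B)-c(Z)\le R\big(c'(B)-c'(Z)\big)\le c(B)-c(Z)+R\,|B\triangle Z|.$$
Suppose the recursive call for the right $Z$ has error $\delta P/R$ in the costs $c'$. Applying the left inequality to $B_Z$ and the right one to $\hat B$ gives
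$$c(B_Z)\le c(\hat B)+P/R+\delta P\le\mathrm{OPT}+(2/R+\delta)P.$$
The value of $R$ at least halves from one level to the next. So the terms $2/R$ sum to at most $\epsilon/4$, and the total error is below $\epsilon\Delta$.

Each level replaces $P$ by at most $P^{1-1/(C+1)}$. Hence the product of the list lengths is $P_0^{O(1)}$. The calls to Theorem 6 have $P=(1/\epsilon)^{O(1)}+O(1)$. ◀

**Proof (of Theorem 1).** Guess $c_{\max}$ and the cardinality of the optimal solution. Delete the costlier items and truncate the matroid to that cardinality. Then $\Delta\le c_{\max}$, and Theorem 2 applies. Output the cheapest feasible set over all guesses. ◀

The rest of this section proves Theorem 7. We may assume that $B_0$ and $\lambda$ are defined as in Section 6. Put
$$x=c/P,\qquad v=\frac{s}{\lambda P}-x,\qquad t=R^{-7}.$$
The basis $B_0$ maximizes $v$.

### 7.1 Finding a Period

For a number $\theta$, let $\psi_1(e)=\|\theta x(e)\|$ and $\psi_2(e)=\|\theta x(e)-\frac14\|$.

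▶ **Lemma 8.** *In polynomial time we can find either a feasible basis of cost at most $\mathrm{OPT}+P/R$, or numbers $\theta\in[\frac14,16R]$ and $|\rho|\le t$ such that $u_0=v+\rho x$ satisfies*
$$\mathrm{reg}_{u_0+\alpha\psi_i}(B_0)\le R^6\qquad(|\alpha|\le2t,\ i=1,2).\tag{3}$$

**Proof.** Let $\eta=1/(4R)$, and cut $[0,1]$ into $R^3$ equal intervals. Classifying the items by the interval containing $x(e)$ gives at most $R^6$ blocks of $B_0$. Let $\Gamma(u)$ be the largest regret of $B_0$ for $u$ in the minors of these blocks.

A *move* is a nonzero convex combination $y$ of vectors $\chi(B)-\chi(B_0)$, where the bases $B$ belong to one such minor. Its *count* $\#y$ is half its $\ell_1$-norm. Its *step* is $d(y)=x(y)/\#y\in[-1,1]$. Its *loss* is $-v(y)\ge0$. A move is *cheap* if its loss is at most $\eta$.

The set of $\rho'\in[-t,t]$ with $\Gamma(v+\rho'x)\le\eta$ is an interval with $0$ in its interior. Let $\rho^*$ be an endpoint of largest absolute value. Set $\rho=\rho^*/2$ and $H=\eta/|\rho^*|$, so that $H\ge16R$.

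*A test for $\theta$.* For a block $(I,J)$, let $j$ be the integer nearest to $\theta$ times the difference between the centres of the intervals of $J$ and $I$. Define $\pi=\theta x$ on $I$ and $\pi=\theta x-j$ on $J$. For $\theta\le16R$, the values of $\pi$ lie in an interval of length at most $0.51$. Every move in the block has $\pi(y)=\#y\,(\theta d(y)-j)$, and hence
$$\#y\,\|\theta d(y)\|\ge|\pi(y)|/2.$$
We say that $\theta$ *passes* if in every block the regrets for $u_0+2t\pi$ and $u_0-2t\pi$ are at most $2\eta$.

Suppose that $\theta$ passes. On a block, $\psi_i$ is a piecewise linear function of $\pi$ with slopes $\pm1$ and at most two breakpoints. So $u_0+\alpha\psi_i$ is obtained by maxima and minima from at most three functions $u_0\pm\alpha\pi+\text{const}$, each used once. By convexity and Lemma 4(d), its regret in the block is at most $6\eta$. Lemma 4(c) then gives (3).

If $|\rho^*|=t$, then $\theta=\frac14$ passes, because $j=0$ and the two tested weights are $v$ and $v+\rho^*x$. So assume $|\rho^*|<t$. Then $\Gamma=\eta$ at both endpoints of the interval. A move with loss $\beta$ that attains this regret has $|x(y)|\ge H(\eta+\beta)/\eta$. Scaling these two moves down gives cheap moves $y_+$ and $y_-$ with $x(y_\pm)=\pm H$.

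*Witnesses.* Suppose that $\theta$ fails. Then the greedy algorithm finds a move $y$ with
$$2t|\pi(y)|>2\eta+\beta-\xi/2,$$
where $\beta$ is its loss and $\xi=\rho^*x(y)$. We have $\xi\le\eta+\beta$ by the choice of $\rho^*$. So the right side is at least $(\eta+\beta+|\xi|)/4$, for either sign of $\xi$. Scale $y$ by $\eta/(\eta+\beta+|\xi|)$. The result is a cheap move, called a *witness*, with
$$|x(y)|\le H,\qquad\#y\,\|\theta d(y)\|\ge\frac{\eta}{16t}\ge4R^5.$$

*Collecting witnesses.* Let $\gamma=d(y_+)\in(0,1]$. We maintain a positive integer $k$, initially $1$, and witnesses $y_1,\dots,y_i$ with the following property. Every multiple of $\gamma/k$ is within $i/R^3$ of
$$\gamma\mathbb Z+\sum_l n_l\,d(y_l)\quad\text{for some integers }0\le n_l\le\frac{\#y_l}{4R^2}.\tag{4}$$

While $\gamma/k>\eta/4$, test $\theta=k/\gamma\in[1,16R]$. If it passes, we are done. Otherwise take a witness $y$ and let $\zeta=\theta d(y)$. By Dirichlet's theorem [12], there is a reduced fraction $a/b$ with $b\le R^3$ and $|\zeta-a/b|\le1/(bR^3)$.

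- If $b\ge2$, the numbers $n\zeta$ with $0\le n<b$ come within $R^{-3}$ of every multiple of $1/b$, modulo $1$. Replace $k$ by $kb$.
- If $b=1$, then $0<\|\zeta\|\le R^{-3}$. The numbers $n\zeta$ with $0\le n\le1/\|\zeta\|$ come within $R^{-3}$ of every point, modulo $1$. Replace $k$ by $kR^3$.

In both cases $n\le\#y/(4R^2)$, so the property is maintained. The loop ends after at most $\log_2(16R)\le R-2$ rounds. At that point every real number is within $\eta/2$ of a set of the form (4).

*Reaching the demand.* Let $\tau=(D-s(B_0))/(\lambda P)$. By (1), $0<\tau\le1$ and $\mathrm{OPT}\ge c(B_0)+\tau P$. Put $n_-=\lfloor\#y_-/(2R)\rfloor$. Choose the $n_l$ as in (4), and an integer $n_+$, so that
$$n_+d(y_+)+n_-d(y_-)+\sum_l n_ld(y_l)$$
is within $\eta/2$ of $\tau+2\eta$.

The last sum has absolute value at most $H/(4R)$, and $n_-d(y_-)$ is within $1$ of $-H/(2R)$. Hence $0\le n_+\gamma\le H/R$, that is, $0\le n_+\le\#y_+/R$.

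Add to $\chi(B_0)$ each of these at most $R$ moves $y$, scaled by its $n/\#y\le1/R$. The resulting point lies in the base polytope and has loss at most $\eta$. It has an integer sum on each of the at most $2R$ sides of the blocks used.

Now maximize $v$ over the base polytope, keeping fixed these sums, the value of $x$, and all coordinates outside these blocks. Suppose an optimal vertex has $f$ fractional coordinates. As in [3], its tight rank constraints can be taken to form a chain, and they supply at most $f/2$ independent equations on these coordinates. So $f\le f/2+2R+1$, which gives $f\le4R+2$.

By (F4), we can round the vertex to a basis $B$ without decreasing $v$ and without changing the sums or the integral coordinates. This changes $x$ by at most $f/R^3\le\eta/2$. Thus
$$v(B)\ge v(B_0)-\eta,\qquad\tau+\eta\le x(B)-x(B_0)\le\tau+3\eta.$$
Since $s=\lambda P(v+x)$, we get $s(B)\ge D$. Also $c(B)\le\mathrm{OPT}+P/R$. ◀

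From now on assume (3), and let $u_i=u_0+t\psi_i$ for $i=1,2$.

For a basis $B$, let $d_l=u_l(B_0)-u_l(B)$ for $l=0,1,2$. Using (3) with $\alpha=-t$ and $\alpha=2t$ gives $d_i\le2d_0+R^6$ and $d_0\le2d_i+R^6$ for $i=1,2$. Also $d_l\le\mathrm{reg}_{u_l}(B)\le d_l+R^6$. Therefore
$$\mathrm{reg}_{u_l}(B)\le4\,\mathrm{reg}_{u_i}(B)+4R^6\qquad(0\le i,l\le2).\tag{5}$$
A feasible basis of cost at most $\mathrm{OPT}+P/R$ has $d_0\le3$ by (1). So all three of its regrets are at most $3R^6$.

### 7.2 Sectors

Set
$$\Lambda=5R\lambda,\qquad B^*=B^\Lambda,\qquad K=P/R^{36}.$$
By (2), $c(B^*)\le\mathrm{OPT}+P/(4R)$. For a shift $\xi\in[0,1)$, let $\bar u_i=\lfloor Ku_i+\xi\rfloor$. Call a basis $B$ *tame* if
$$\mathrm{reg}_{u_i}(B)\le3R^6\quad\text{and}\quad\mathrm{reg}_{\bar u_i}(B)\le36R^6K\qquad(i=0,1,2).$$

**Choosing the shift.** By (F3), the average of $\mathrm{reg}_{\bar u_i}(B)$ over $\xi$ is $K\,\mathrm{reg}_{u_i}(B)$. So the sum of the six rounded regrets of $B_0$ and $B^*$ has average at most $18R^6K$.

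Cut $[0,1)$ into $P^{O(1)}$ equal intervals. By Theorem 6, we can use at least $6|B^*\triangle B_0|$ of them. In each interval, select a shift that minimizes $\sum_i\mathrm{reg}_{\bar u_i}(B_0)$.

The function $\sum_i(\bar u_i(B_0)-\bar u_i(B^*))$ is constant on at least half of the intervals. On those intervals, the selected shift minimizes the sum of all six regrets. So one selected shift makes both $B_0$ and $B^*$ tame. The algorithm tries them all, and we analyse this one.

**Sectors and labels.** A *sector* is a maximal set of items on which $\bar u_1-\bar u_0$ and $\bar u_2-\bar u_0$ are constant.

The map $\alpha\mapsto(\|\alpha\|,\|\alpha-\frac14\|)$ traces a square. Checking equal, adjacent and opposite sides gives
$$\|\theta x(e)-\theta x(f)\|\le2\max_i|\psi_i(e)-\psi_i(f)|.$$
So two items of one sector have $\|\theta x(e)-\theta x(f)\|\le4/(Kt)$.

Conversely, the items whose value $\theta x\bmod1$ lies in an arc of length $1/(Kt)$ meet $O(1)$ sectors. Hence there are $O(Kt)\le K$ sectors. Moreover, a set on which every $\bar u_i$ varies by less than $L$, for an integer $L\ge1$, meets $O(L)$ sectors.

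Pick an item $e_G$ in each sector $G$. For $e\in G$, let $q(e)$ be the integer nearest to $\theta(x(e)-x(e_G))$. With $g$ the integer nearest to $P/\theta$, put $p(e)=c(e)-c(e_G)-gq(e)$. Then
$$|q|\le Q:=16R,\qquad|p|\le\frac P\theta\cdot\frac4{Kt}+\frac Q2\le w:=R^{44}.$$
The sectors and these labels satisfy the hypothesis of Lemma 5. Below, the exponents in $w^{O(1)}$ do not depend on $C$. We take $C$ so large that each such quantity is at most $P^{1/4}$.

An order is *layered* if within each sector it ranks the items by $\bar u_0$ first. For a layered order, let $T_G(B)$ be the part in $G$ of the greedy basis of $\mathcal M[B,G]$. Let $T(B)=\bigcup_GT_G(B)$; this set need not be a basis.

▶ **Lemma 9.** *For a tame basis $B$ and a layered order, $|T(B)\triangle T(B_0)|\le R^8K$. If the order puts the items of $B$ first among those with equal $\bar u_0$ in each sector, then also $|T(B)\triangle B|\le R^8K$.*

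**Proof.** We maintain a matroid $\mathcal N$, initially $\mathcal M$, and two of its bases, initially $B$ and $B_0$. For $j=C+1,C,\dots,0$, and within each $j$ for $i=0,1,2$, do the following.

1. Choose an offset $o\in\{0,\dots,R^j-1\}$ and put $\omega=\lfloor(\bar u_i+o)/R^j\rfloor$.
2. Apply $\omega$-improving swaps in $\mathcal N$ to both bases until they maximize $\omega$.
3. Replace $\mathcal N$ by the matroid of its $\omega$-maximum bases.

Let $\Phi$ be $R^6K$ plus the sum, over the two current bases and all $l$, of $\mathrm{reg}_{\bar u_l}+K\,\mathrm{reg}_{u_l}$. These regrets are measured in $\mathcal M$. By (F3), averaging over $o$ shows that some offset needs at most $\Phi/R^j$ swaps. We choose such an offset.

Each swap increases $u_i$. By (5), the new regrets for all three $u_l$ are therefore $O(\Phi/K)$. The regret for $\bar u_l$ rises by at most $K$ times the decrease in $u_l$, plus the number of swaps. That decrease is at most the new regret for $u_l$. So each step multiplies $\Phi$ by at most an absolute constant. Throughout the process, $\Phi=O_C(R^6K)$.

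A *cell* is a maximal set on which all the weights $\omega$ used so far are constant. By (F1), $\mathcal N$ is a direct sum over the cells.

On a sector $G$, each $\omega$ is a nondecreasing function of $\bar u_0$. So for a basis $B'$ of $\mathcal N$, the greedy basis of $\mathcal M[B',G]$ is at least as good as $B'$ for every $\omega$ used so far. It therefore belongs to $\mathcal N$. Consequently $T_G(B')$ depends only on the part of $B'$ in the cells that meet $G$.

A swap in $\mathcal N$ stays inside one cell. During stage $j$, a cell meets $O(R^{j+1})$ sectors. For $j=C+1$ this holds because there are at most $P$ sectors in all. By (F2), the swap changes $T$ in $O(R^{j+1})$ items. So the whole process changes $T(B)$ and $T(B_0)$ in $O_C(R^7K)$ items.

At the end each cell lies inside a sector. Then $T$ takes the same value on all bases of $\mathcal N$. This proves the first claim, since $R\ge R_0$.

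For the second claim, let $B'$ be the final image of $B$. All bases of the final $\mathcal N$ have the same $\bar u_0$-weight, so $B'$ maximizes $\bar u_0$ in each $\mathcal M[B',G]$. Among such maximizers, the greedy basis shares the most items with $B$. Hence
$$|T(B')\triangle B|\le|B'\triangle B|=O_C(R^6K).$$
Adding $|T(B)\triangle T(B')|=O_C(R^7K)$ completes the proof. ◀

### 7.3 Anchors

Call $z=(\mu,\nu)$ *generic* if $s_z$ has no ties within a sector. Call it *admissible* if, in addition, $|\mu|\le2\Lambda$.

Let $\mathcal Z$ be the family of sets that agree, on each sector $G$, with some $\bar u_0$-maximum basis of $\mathcal M[B_0,G]$. For generic $z$, the *anchor* $Z(z)$ is the member of $\mathcal Z$ that maximizes $s_z$.

Fix $Z'\in\mathcal Z$. For $Y\subseteq U$, let $Z^Y(z)$ maximize $s_z$ among the members of $\mathcal Z$ that agree with $Z'$ outside $Y$. Thus $Z^U(z)=Z(z)$.

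Two observations make these sets easy to handle. First, all of them can be enumerated in polynomial time, since ties occur on $O(n^2)$ lines of the $z$-plane. Second, for fixed $Z'$ and $Y$, the set $Z^Y(z)$ is determined by its label sum, because it has the largest size among the candidates with that sum. The same is true of its part in one sector.

A *bin* consists of the items of $Y$ in one sector with a given $q$ and a given residue of $\bar u_0$ modulo $R^{10}$. For admissible $z$, a larger $\bar u_0$ within a bin implies a larger $s_z$. Indeed, if $\bar u_0(f)>\bar u_0(e)$ in a bin, then
$$\frac{s_z(f)-s_z(e)}\lambda>(R^{10}-1)R^{36}-4w-20Rw>0.$$

A *bin block* of a basis $B$ is a block $(I,J)$ where $I$ is the part of a bin inside $B$, and $J$ is the part outside $B$ of a bin in the same sector. Its *type* is the value of $q$ on $J$ minus the value on $I$.

A pair $(e,f)\in I\times J$ is *useful* if $\bar u_0(f)\ge\bar u_0(e)$ and $s_z(f)>s_z(e)$. This condition is monotone along the $s_z$-orders of $I$ and $J$. So these two orders merge into an order $\succ_*$ in which $f\succ_*e$ exactly for the useful pairs. The *capacity* of the block is $m(I,J;\succ_*)$. By Lemma 4(b), it is at most $m(I,J;s_z)$.

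▶ **Lemma 10.** *Let $z$ be admissible, and let $B$ be a tame basis that agrees with $Z'$ outside $Y$. There are numbers $\delta_G\ge0$ with $\sum_G\delta_G\le R^{33}K$ such that, for every sector $G$,*
$$|(B\triangle Z^Y(z))\cap G|\le\delta_G+2\cdot(\text{total capacity of the bin blocks in }G).$$

**Proof.** Use the layered order $\succ$ that ranks items with equal $\bar u_0$ as follows: first $Z'\setminus Y$, then $Y$ by $s_z$, then the rest. For this order $T(B_0)=Z^Y(z)$.

Let $\succ'$ be the layered order that puts the items of $B$ first among those with equal $\bar u_0$, and otherwise follows $\succ$. Write $T'$ for its greedy sets.

Partition $G$ into its bins and the class $G\setminus Y$. This gives at most $R^{24}$ blocks of $B$.

- On a block with a side outside $Y$, the orders $\succ$ and $\succ'$ coincide.
- On a bin block, $f\succ e$ implies $f\succ'e$ or $f\succ_*e$.

By Lemma 4(a), each block has $2m(\,\cdot\,;\succ')\le|T'_G(B)\triangle(B\cap G)|$. Parts (a) and (b) of that lemma now give the stated inequality with
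$$\delta_G=|T_G(B)\triangle T_G(B_0)|+R^{24}\,|T'_G(B)\triangle(B\cap G)|.$$
Lemma 9 bounds the sum of these numbers. ◀

Apply Lemma 5 to $B^*$ and the sectors, and let $z'$ be the resulting point. From now on $Z'=Z(z')$, and $F=B^*\triangle Z'$. Lemma 10 with $Y=U$ gives
$$|F\cap G|\le A+\delta^*_G,\qquad\sum_G\delta_G^*\le R^{33}K,\tag{6}$$
where $A$ is a fixed power of $w$.

Put $A'=w^4A^2$. In each sector $G$, take the union of those sets $(Z(z)\triangle Z')\cap G$, over all generic $z$, that have at most $2A'$ items. Let $X$ be the union of the results over all sectors. Counting label sums shows that $|X\cap G|+A\le S$ for some $S=w^{O(1)}$.

The set $X$ can be computed from $Z'$. The set $Y=X\cup F$ is used only in the analysis.

Call a sector *light* if it contains at most $2S$ items of $Y$. By (6), any other sector $G$ contains at most $2\delta_G^*$ items of $Y$. So the sectors that are not light contain at most $2R^{33}K$ items of $Y$ in total.

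### 7.4 A Good Solution Near an Anchor

▶ **Lemma 11.** *There are an admissible $z$ and a feasible basis $\hat B$ of cost at most $\mathrm{OPT}+P/R$ such that $q(\hat B)=q(B^*)$, $|p(\hat B)-p(B^*)|\le P$, and $|\hat B\triangle Z^Y(z)|\le5R^{33}K$.*

**Proof.** *Critical slopes.* Take distinct $e,f\in Y$ in a light sector, and distinct $e',f'\in Y$ in another light sector. Put $a=q(f)-q(e)$ and $b=q(e')-q(f')$. If $a,b>0$, form
$$y=b\big(\chi(f)-\chi(e)\big)+a\big(\chi(f')-\chi(e')\big).$$
If $a=b=0$, form the same vector with both coefficients equal to $1$. In either case $q(y)=0$. When $p(y)\ne0$, call $s(y)/p(y)$ a *critical slope* of this pair of sectors.

There are at most $P^2w^{O(1)}$ critical slopes. By (G), different pairs of sectors have different critical slopes.

*The penalty.* Let $W=P/(4R)$. Choose a strictly increasing sequence $(\mu_j)_{j\in\mathbb Z}$ in $(-\lambda,2\Lambda)$, with $\mu_0=0$ and $\mu_W=\Lambda$, such that each interval $[\mu_j,\mu_{j+1}]$ contains at most $Pw^{O(1)}$ critical slopes. To do so, use quantiles of the critical slopes for $0<j<W$, and keep the remaining terms very close to $0$ or $\Lambda$.

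Define $\varphi(0)=0$ and $\varphi(j+1)-\varphi(j)=\mu_j$. Then $\varphi\ge0$ and $\varphi(j)\ge\Lambda(j-W)$.

Let $\mathcal F$ consist of the bases $B$ that

- agree with $B^*$ outside $Y$,
- have as many items as $B^*$ in each sector, and
- satisfy $q(B)=q(B^*)$ and $\bar u_0(B)\ge\bar u_0(B^*)$.

On $\mathcal F$, differences in $c$ equal differences in $p$. Let $\hat B\in\mathcal F$ maximize $s(B)-\varphi(c(B)-c(B^*))$, and put $j=c(\hat B)-c(B^*)$.

Comparing with $B^*$ gives $s(\hat B)\ge s(B^*)+\varphi(j)$, so $\hat B$ is feasible. By (1),
$$\Lambda(j-W)\le s(\hat B)-s(B_0)\le\lambda(2P+j-W).$$
Hence $j\le W+P/(2R)$ and $c(\hat B)\le\mathrm{OPT}+P/R$.

Since $\bar u_i-\bar u_0$ is constant on each sector, $\bar u_i(\hat B)\ge\bar u_i(B^*)$ for all $i$. So $\hat B$ is tame.

Let $L=8Qw$ and $\Omega=[\mu_{j-L},\mu_{j+L}]$. Call a pair of sectors *dirty* if it has a critical slope in $\Omega$. There are at most $Pw^{O(1)}$ dirty pairs.

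Using (G), fix $\mu\in\Omega$ so that, as $\nu$ varies, ties in $s_z$ within sectors occur at finitely many values of $\nu$, one pair of items at a time.

*Few sectors offer many swaps.* For admissible $z=(\mu,\nu)$, call a light sector *$a$-rich* if it has a bin block of $\hat B$ with type $a$ and capacity more than $16Q$. Call the type $a$ *common* if at least $h=\lceil P^{2/3}\rceil$ sectors are $a$-rich.

We claim that $0$ is not common, and that a positive type and a negative type are never both common.

Suppose that $a>0$ and $-b<0$ are both common. Draw $b$ sectors from among $h$ that are $a$-rich, and $a$ sectors from among $h$ that are $(-b)$-rich, independently and uniformly. There are at most $4Q$ draws. The probability that two draws coincide or form a dirty pair is at most
$$(4Q)^2\left(\frac1h+\frac{Pw^{O(1)}}{h^2}\right)<1.$$
Fix an outcome in which neither happens.

Visit the chosen sectors in turn, and make one useful swap in the rich block of each. By (F2), every earlier swap lowers the capacity of that block by at most $4$. So the capacity is still positive, and (F1) supplies the swap.

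The resulting basis lies in $\mathcal F$. Its difference $y$ from $\hat B$ has $|p(y)|\le L$. Moreover, $y$ is $1/(ab)$ times the sum of the $ab$ vectors formed, as above, from one swap of each type.

Each of these vectors has $s-\mu p>0$, since both of its swaps are useful and its $q$-value is zero. None of them has a critical slope in $\Omega$. Therefore $s(y)-\mu'p(y)>0$ for every $\mu'\in\Omega$.

But $\varphi(j+p(y))-\varphi(j)=\mu'p(y)$ for some $\mu'\in\Omega$. This contradicts the choice of $\hat B$. If $0$ is common, the same argument applies with two sectors. The claim follows.

*Choosing $\nu$.* For very small $\nu$, no pair of negative type is useful. For very large $\nu$, no pair of positive type is useful. Take $\nu$ in the first tie-free interval in which no positive type is common.

If there is a preceding interval, some positive type is common there, so by the claim no negative type is. Crossing one tie affects only one sector. So in either case, at our $\nu$ each type has at most $h$ rich sectors.

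Finally we bound $|\hat B\triangle Z^Y(z)|$. The two sets agree outside $Y$.

- The sectors that are not light contribute at most $2R^{33}K$.
- The rich sectors contribute at most $(4Q+1)h\cdot2S\le K$.
- By Lemma 10, the other sectors contribute at most $R^{33}K+32QR^{24}K$.

The total is at most $5R^{33}K$. ◀

The set $Y$ depends on the unknown basis $B^*$. The last step removes this dependence.

▶ **Lemma 12.** *For the point $z$ of Lemma 11, $|Z^Y(z)\triangle Z^X(z)|\le4R^{33}K$.*

**Proof.** Perturb $z$, without crossing a tie line, so that the segment from $z'$ to $z$ crosses these lines one at a time. Along the segment, $Z^Y$ passes from $Z'$ to $Z^Y(z)$ by single swaps.

The label changes of these swaps are nonzero integer vectors with entries at most $2w$ in absolute value. They all lie in one open half-plane, determined by $z'-z$.

Some integer linear form with coefficients at most $4w$ in absolute value is positive on all of them. Indeed, if $a$ and $b$ are the extreme vectors in counterclockwise order, take $\det(a,\cdot)+\det(\cdot,b)$. If all the vectors are parallel, take the inner product with one of them.

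So the number of swaps is at most $4w\|\ell(Z^Y(z))-\ell(Z')\|_1$. Passing through $\hat B$ and $B^*$, and using Lemma 11 and (6), this is at most
$$4w\big(2w\,|Z^Y(z)\triangle\hat B|+P+2w|F|\big)\le w^3AP.$$

Call a sector *saturated* if the unrestricted anchor $Z$ makes more than $A'$ swaps in it along the segment. During its first $A'$ swaps in a sector, $Z$ differs from $Z'$ there only inside $X$. So during this time $Z$, $Z^X$ and $Z^Y$ coincide on the sector.

It follows that $Z^X(z)$ and $Z^Y(z)$ agree on every unsaturated sector. It also follows that $Z^Y$ makes at least $A'$ swaps in each saturated sector. So there are at most $w^3AP/A'\le K/A$ saturated sectors.

In a saturated sector $G$, the set $Z^X(z)$ arises from $Z^Y(z)$ by fixing at most $|F\cap G|$ items. By (F2) and (6), the total difference is at most $2(K+R^{33}K)$. ◀

**Proof (of Theorem 7).** Run the algorithm of Lemma 8, and stop if it finds a basis. Otherwise, for each selected shift, enumerate the anchors $Z'$ with $|Z'\triangle B_0|\le P^{O(1)}$. By Theorem 6 and (6), the exponent can be fixed so that $Z(z')$ is among them. For each such $Z'$, compute $X$ and list all the sets $Z^X(z)$.

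There are $P^{O(1)}$ shifts. The anchors considered have $P^{O(1)}$ possible label sums. So do the sets $Z^X(z)$ for each $Z'$, since $|X|\le KS$. Each of these sets is determined by its label sum, so the list has length $P^{O(1)}$.

By Lemmas 11 and 12, some listed set differs from $\hat B$ in at most $9R^{33}K\le P/R^2$ items. ◀

## 8 A Lower Bound

**Proof (of Theorem 3).** Let $U=\{1,\dots,n\}$ with $n=2k$. Choose $\sigma$ so that the family $\mathcal S$ of $k$-sets with sum $\sigma$ has at least $\binom nk/n^2$ members.

For any $\Pi\subseteq\mathcal S$, there is a matroid whose independent sets are the sets with fewer than $k$ items, the $k$-sets outside $\mathcal S$, and the members of $\Pi$ [5, Lemma 2.2].

Put $c(i)=i$, $s(i)=n^2+i$, $D=kn^2+\sigma$ and $\epsilon=1/(n+1)$. The feasible sets are the independent $k$-sets with sum at least $\sigma$. If $\Pi$ consists of one set, then $\mathrm{OPT}=\sigma$ and $\epsilon c_{\max}<1$. So the algorithm must output that set.

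Choose the set uniformly from $\mathcal S$. Until it is queried, the oracle answers as it does for $\Pi=\emptyset$. An algorithm making $N$ queries therefore succeeds with probability at most $(N+1)/|\mathcal S|$. Hence $N=2^{\Omega(1/\epsilon)}$, while $|I|$ is polynomial in $1/\epsilon$. ◀

## 9 Discussion & Open Problems

We have shown that the additive error of one item left by LP rounding can be reduced to any fixed fraction of an item, for every matroid and without violating the demand.

The main question is the dependence on $\epsilon$. Theorem 3 gives a lower bound of $2^{\Omega(1/\epsilon)}$, while our exponent is a large power of $1/\epsilon$. Can the additive guarantee be achieved in the time $(1/\epsilon)^{O(1/\epsilon)}|I|^{O(1)}$ of the multiplicative scheme of [6]?

A second question concerns several cost functions. Can a fixed number of them be controlled simultaneously, each to within $\epsilon$ times its largest coefficient, while the demand is met exactly? Lemma 8 would need an analogue in which costs are periodic in some directions and dense in others.
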